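# The Price of Exactness in Kernel Conditional Moment Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel conditional moment (KCM) test uses an unbiased statistic, but the test itself is neither valid nor unbiased at any finite sample size. We determine how much must be changed to obtain both properties. For bounded residuals, we construct a p-value that is exactly uniform under every null distribution, strictly stochastically smaller under every alternative, and asymptotically equivalent to the KCM test. Starting from a smoothed wild bootstrap with fixed tuning, exact uniformity requires changing the p-value with probability of order $n^{-1}$, and unbiasedness requires order $n^{-1/2}$. The upper bounds hold for every sample, kernel and dimension, and we prove matching lower bounds. Conversely, a hypothesis on the law of an outcome given a continuous covariate has a strictly unbiased test only if it is a bounded conditional moment restriction.

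## 1 INTRODUCTION

Regression, instrumental variable and treatment effect models are commonly specified by a conditional moment restriction (CMR): a residual has mean zero given the covariates. Tests that detect every violation of a CMR go back to Bierens (1982). Muandet, Jitkrittum and Kübler (2020) gave them a convenient form. They embed the conditional moment in a reproducing kernel Hilbert space (RKHS), estimate its squared norm by a $U$-statistic, and calibrate by the bootstrap.

At every sample size, their statistic has expectation zero under each null distribution and positive expectation under each alternative. Their test does not inherit this property: its worst-case size is one and its worst-case power is zero (cf. Section 2.1). Permutations, sign changes and simulation from the null do not help, because a CMR fixes nothing about the conditional law of the residual except its mean.

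We therefore ask: *can the test be made as unbiased as its statistic, and how often must its output be changed to achieve this?* Our answers are as follows.

- For bounded residuals there is an exactly uniform, strictly unbiased p-value at every $n\ge2$ (Theorem 4.1). It retains all the local power of the KCM test (Theorem 4.3).
- Relative to a smoothed wild bootstrap, the smallest possible probability of a change is of order $n^{-1}$ for exactness and $n^{-1/2}$ for unbiasedness (Theorem 4.2).
- Bounded CMRs are the only conditional hypotheses with strictly unbiased tests (Theorem A.1).
- Exactness and asymptotic equivalence survive when unknown parameters enter the residual linearly. Exactness needs no assumption on instrument strength (Theorem B.1).

The construction rests on one observation. Under the null, the empirical embedding and its wild bootstrap replicates have exchangeable *first and second moments*. We modify the rejection probability so that its expectation depends on these moments alone, while its value moves very little on every sample (cf. Section 3).

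Our tests are randomized and our constants are large, so the results describe what is possible rather than a practical procedure. Proofs are collected in Appendix D.

## 2 BACKGROUND

We recall the KCM test in Section 2.1, state the classical inequalities we use in Section 2.2, and list our assumptions in Section 2.3.

### 2.1 CONDITIONAL MOMENT TESTS

Let $X\in\mathcal X\subseteq\mathbb R^d$ be a subvector of $Z\sim P$, and let $\psi(z;\theta)$ be a residual with $q$ components. For a given $\theta$, the null hypothesis is
$$H_0:\ \mathbb E[\psi(Z;\theta)\mid X]=0\quad\text{a.s.}$$
Let $\mathcal F$ be the RKHS of a kernel $k$ on $\mathcal X$, and put $\mathcal H=\mathcal F^q$. Following Muandet et al. (2020), define
$$\xi_\theta=\psi(Z;\theta)k(X,\cdot)\in\mathcal H,\qquad \mu_\theta=\mathbb E\xi_\theta,\qquad \mathbb M(\theta)=\|\mu_\theta\|.$$
We drop $\theta$ until Appendix B. The KCM test rejects when
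$$n\widehat{\mathbb M}_n^2=\frac1{n-1}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle$$
exceeds the $1-\alpha$ quantile of $n\sum_{i\ne j}\rho_i\rho_j\langle\xi_i,\xi_j\rangle$. Here the $\rho_i$ are centered multinomial weights, which sum to zero.

**Definition 2.1.** A p-value $p$, possibly randomized, is *exact* if it is uniform on $[0,1]$ under every $P$ satisfying $H_0$. An exact p-value is *unbiased* if $P(p\le\alpha)\ge\alpha$ for all $P$ and all $\alpha\in(0,1)$. It is *strictly unbiased* if this inequality is strict whenever $H_0$ fails.

The simplest instance is the *scalar model*: $X$ is constant, $k=1$, and $\psi$ has an arbitrary law on $[-1,1]$. The KCM test already fails here. Let $\psi=\varepsilon$ with probability $1/(1+\varepsilon)$ and $\psi=-1$ otherwise, so that $H_0$ holds. With probability $(1+\varepsilon)^{-n}$, all residuals equal $\varepsilon$. The statistic is then positive and every replicate is nonpositive, so the test rejects. If instead $\psi=1$ with probability $\varepsilon$ and $\psi=0$ otherwise, then $H_0$ fails but the power is at most $n\varepsilon$.

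### 2.2 CLASSICAL INEQUALITIES

**Theorem 2.1** (Bernstein; Plancherel and Pólya; see Boas, 1954, Chs. 11 and 6). *Let $\varphi$ be entire of exponential type at most $\tau$. If $\varphi$ is bounded on $\mathbb R$, then $\sup_{\mathbb R}|\varphi'|\le\tau\sup_{\mathbb R}|\varphi|$. If $\varphi$ is integrable on $\mathbb R$, then $\int|\varphi(t+iy)|\,dt\le e^{\tau|y|}\int|\varphi(t)|\,dt$.*

**Theorem 2.2** (Anderson; see Bogachev, 1998, Sec. 2.8). *If $G$ is a centered Gaussian element of a separable Hilbert space, then $P(\|G+th\|>c)$ is a nondecreasing function of $|t|$ for all $h$ and $c$.*

### 2.3 MAIN ASSUMPTIONS

- **(A1)** The observations are i.i.d., and $n\ge2$.
- **(A2)** $\|\psi(z;\theta)\|_2\le1$ for all $z$. We allow $q=\infty$.
- **(A3)** The kernel is continuous, $k(x,x)\le1$, and $\iint k\,d\nu\,d\nu>0$ for every nonzero finite signed measure $\nu$.

Any known bound on the residual can be rescaled to (A2), and Appendix A shows that a bound is necessary. The Gaussian and Laplacian kernels satisfy (A3). Under these assumptions $\mathcal H$ is separable, $\|\xi\|\le1$, and $H_0$ is equivalent to $\mu=0$. We use nothing else about $\xi$.

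## 3 A BOOTSTRAP THAT SEES ONLY TWO MOMENTS

### 3.1 THE SMOOTHED WILD BOOTSTRAP

Fix a number of replicates $B\ge1$ and a resolution $\Omega\ge1$, and put $m=B+1$. Let $\epsilon_{j0}=1$, and let $\epsilon_{j1},\dots,\epsilon_{jB}$ be independent uniform signs. Define
$$v_j=n^{-1/2}(\epsilon_{j0}\xi_j,\dots,\epsilon_{jB}\xi_j)\in\mathcal H^m,\qquad S=(S_0,\dots,S_B)=\sum_{j=1}^nv_j.$$
Thus $\|S_0\|^2$ is the $V$-statistic version of $n\widehat{\mathbb M}_n^2$, and the other $\|S_b\|^2$ are its replicates.

Let $N_0,\dots,N_B$ be independent with density
$$\kappa(t)=\frac{2(t-\sin t)}{\pi t^3}=\frac1{2\pi}\int_{-1}^1(1-|\omega|)^2e^{i\omega t}\,d\omega,$$
and let $U$ be independent and uniform on $[0,1]$. The *smoothed wild bootstrap p-value* is
$$p_0=\frac{R+U}{m},\qquad R=\#\{b\ge1:J_b>J_0\},\qquad J_b=\big|\|S_b\|+N_b/\Omega\big|.$$
The noise $N_b/\Omega$ disappears as $\Omega\to\infty$. Some smoothing is needed for results that are uniform in $P$: without it, the first example of Section 2.1 drives the size toward one again.

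For $u\in[0,1)$, let $f_u(s)=m\,P(R=\lfloor mu\rfloor\mid S=s)$ be the conditional density of $p_0$. Write
$$F_\alpha(s)=\int_0^\alpha f_u(s)\,du-\alpha$$
for the conditional rejection probability in excess of $\alpha$.

Give $\mathcal H^m$ the norm $|w|=\sum_b\|w_b\|$, and let $D_w$ be the derivative in direction $w$. Let $\mathcal B$ be the Banach space of smooth functions $F:\mathcal H^m\to\mathbb R$ with finite norm
$$\|F\|=\sup_{\ell\ge0}\ \sup_{s}\ \sup_{|w_1|,\dots,|w_\ell|\le1}\Omega^{-\ell}\,|D_{w_1}\cdots D_{w_\ell}F(s)|.$$
On $\mathcal B$ the operators $D_w$ commute, and $\|D_w\|\le\Omega|w|$. By Taylor's theorem, $e^{D_w}$ is translation by $w$, which has norm one.

**Lemma 3.1.** *We have $\|f_u\|\le m$ and $\|F_\alpha\|\le2m\alpha(1-\alpha)$. Both functions depend only on $\|s_0\|,\dots,\|s_B\|$, and $F_\alpha$ is nondecreasing in $\|s_0\|$. The average of $f_u$ over all permutations of $s_0,\dots,s_B$ is the constant $1$.*

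### 3.2 TRUNCATED TRANSLATIONS

Write $D_j=D_{v_j}$, so that $F(S)=e^{D_1}\cdots e^{D_n}F(0)$. We cut each exponential after its quadratic term:
$$A_j=I+D_j+\tfrac12D_j^2,\qquad \mathcal L_1=\prod_{j=1}^nA_j,\qquad \mathcal L_2=\mathcal L_1+\frac16\sum_{j=1}^nD_j^3\prod_{i\ne j}A_i.$$

**Theorem 3.1.** *Let $\eta=(m\Omega)^3/\sqrt n$, and suppose that $\eta\le1$. The following hold, with $i\in\{1,2\}$.*

1. *For every sample, all signs and every $F\in\mathcal B$, we have $|\mathcal L_iF(0)-F(S)|\le\eta^i\|F\|$.*
2. *Under $H_0$, we have $\mathbb E\,\mathcal L_if_u(0)=1$ for every $u$.*
3. *Under every $P$, we have $\mathbb E\,\mathcal L_1F_\alpha(0)\ge-\eta\|F_\alpha\|\min\{1,n\mathbb M^2\}$.*

So $u\mapsto\mathcal L_if_u(0)$ would be the density of an exact p-value, except that it can be slightly negative. For $\mathcal L_1$, any shortfall of power below $\alpha$ is at most quadratic in $\mathbb M$. We repair both defects with a bounded analogue of the $U$-statistic.

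Let $l=\lfloor n/2\rfloor$. Add up $\xi_1,\dots,\xi_l$ in order, stopping early if the norm of the partial sum reaches $2\sqrt l$, and call the result $\Sigma$. Obtain $\Sigma'$ in the same way from $\xi_{l+1},\dots,\xi_{2l}$. Put $T=\langle\Sigma,\Sigma'\rangle/(9l)$.

**Lemma 3.2.** *We have $|T|\le1$ and $\mathbb ET\ge\min\{1,n\mathbb M^2\}/432$. Under $H_0$, $\mathbb ET=0$.*

## 4 EXACT KERNEL CONDITIONAL MOMENT TESTS

**Algorithm 1 (exact KCM test).** *Input:* $B$, $\Omega$, a level $\alpha$, and $i\in\{1,2\}$.

1. Draw the signs. Set $\delta_1=\min\{1,2000\,m\eta\}$ and $\delta_2=\min\{1,m\eta^2\}$.
2. Draw $p_i$ from the density $g_i$ on $[0,1)$, where
$$g_1(u)=(1-\delta_1)\,\mathcal L_1f_u(0)+\delta_1\{1+T(\tfrac12-u)\},$$
$$g_2(u)=(1-\delta_2)\,\mathcal L_2f_u(0)+\delta_2.$$
3. Reject $H_0$ if $p_i\le\alpha$.

**Theorem 4.1.** *Assume (A1)–(A3). For all $B\ge1$ and $\Omega\ge1$, the functions $g_1$ and $g_2$ are probability densities, and the following hold.*

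1. *Both $p_1$ and $p_2$ are exact.*
2. *The p-value $p_1$ is strictly unbiased. For every $P$ and $\alpha$,*
$$P(p_1\le\alpha)\ge\alpha+10^{-4}\,\delta_1\,\alpha(1-\alpha)\min\{1,n\mathbb M^2\}.$$
3. *Given any sample, $p_i$ can be drawn so that $p_i=p_0$ with probability at least $1-2\delta_i$.*

The proof of exactness uses only that the $\xi_j$ are independent, centered and bounded by one. Exactness therefore also holds conditionally on $X_1,\dots,X_n$. In particular, it holds when the bandwidth is chosen by the median heuristic.

For fixed $B$ and $\Omega$, we have $\delta_2=O(n^{-1})$ and $\delta_1=O(n^{-1/2})$. The constants do not depend on $P$, $k$, $d$ or $q$. Neither order can be improved.

**Theorem 4.2.** *Consider the scalar model, and fix $B$ and $\Omega$. There is $c>0$ such that, for all large $n$ and every p-value $p$ generated jointly with $p_0$:*

1. *if $p$ is exact, then $\sup_PP(p\ne p_0)\ge c/n$;*
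2. *if $p$ is unbiased, then $\sup_PP(p\ne p_0)\ge c/\sqrt n$.*

The two rates differ because of how skewness acts. It moves the size of a two-sided test by order $n^{-1}$, but it tilts the local power curve at the null by order $n^{-1/2}$.

Letting the tuning parameters grow slowly recovers the original test.

**Theorem 4.3.** *Assume (A1)–(A3). Let $B,\Omega\to\infty$ with $m^4\Omega^3=o(\sqrt n)$, and let $i\in\{1,2\}$ and $\alpha\in(0,1)$.*

1. *Let $P$ satisfy $H_0$ and $P(\psi\ne0)>0$. The test $\{p_i\le\alpha\}$ and the KCM test make the same decision with probability tending to one. This holds under $P$ and under every contiguous sequence of alternatives.*
2. *Under every fixed alternative, $p_i\to0$ in probability.*

In the scalar model, this gives a two-sided test of a bounded mean that has exact size, is strictly unbiased, and is asymptotically equivalent to the $t$-test. Appendix C shows how to simulate the decision $\{p_1\le\alpha\}$ in polynomial expected time.

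## 5 RELATED WORK

**Consistent specification tests.** The guarantees of Bierens (1982), Domínguez and Lobato (2015), Muandet et al. (2020) and Li, Lu and Song (2026) are asymptotic. Tamás and Csáji (2021) give exact kernel tests for binary regression, where the null determines the whole conditional law. The sign-flip wild bootstrap is exact for symmetric errors (Davidson and Flachaire, 2008). Theorem 4.1 needs neither structure.

**Finite-sample inference for bounded means.** Romano and Wolf (2000) showed that finite-sample validity is compatible with asymptotic efficiency for a bounded scalar mean. Austern and Mackey (2022), Martinez-Taboada and Ramdas (2026) and Ming et al. (2026) continue this line. Voráček and Orabona (2025) note that a betting process which ends either at zero or at its target has exact size. Randomly rounding the data to two values also gives exact tests (Gossner and Schlag, 2013), but it inflates the variance.

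We treat a continuum of means with a non-pivotal limit, and we add strict unbiasedness at all levels simultaneously. To our knowledge, neither this nor the optimal prices of Theorems 4.1 and 4.2 appear in the literature.

**Existence of unbiased tests.** Lehmann (1951) built unbiased nonparametric tests from unbiased estimators. Hoeffding (1977) described the unbiased estimators of zero under finitely many moment constraints. McCormack (2025) characterizes the multinomial hypotheses that have unbiased tests. Theorem A.1 is a counterpart for conditional hypotheses. Its proof uses a rapidly oscillating null, in the spirit of the hardness argument of Shah and Peters (2020).

**Techniques.** Comparing products of translation operators is Trotter's (1959) form of Lindeberg's method. Replacing an exponential by a product with known expectation is familiar from McLeish (1974). These are normally devices for bounding an approximation error, whereas here the truncated product is the test itself. Lemma D.1 is Hoeffding's (1952) argument for randomization tests.

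## 6 CONCLUSION

For bounded residuals, a kernel conditional moment test can have exact size and be strictly unbiased with no first-order loss of power. Exactness and unbiasedness have different optimal prices, $n^{-1}$ and $n^{-1/2}$. We prove optimality only in $n$. The dependence on $B$ and $\Omega$ is crude: $\delta_1$ and $\delta_2$ are not small at realistic sample sizes, and we report no experiments. Improving this dependence is the main step toward a usable test.

# Appendix

## A Which Conditional Hypotheses Have Unbiased Tests?

Let $Z=(X,Y)$ with $X$ uniform on $[0,1]$. Given $X=x$, let $Y$ have an arbitrary density $\pi_x$ with respect to a fixed $\sigma$-finite Borel measure $\nu$ on a Euclidean space. Let $\mathcal D\subset L^1(\nu)$ be the set of densities. For a nonempty proper subset $\mathcal C\subset\mathcal D$, consider the null hypothesis that $\pi_x\in\mathcal C$ for almost every $x$.

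**Theorem A.1.** *The following are equivalent.*

1. *For some $n$ and some $\alpha\in(0,1)$, there is a test whose rejection probability is at most $\alpha$ under every null and exceeds $\alpha$ under every alternative.*
2. *There is a bounded $\ell^2$-valued function $\psi$ such that $\mathcal C=\{\pi\in\mathcal D:\int\psi\pi\,d\nu=0\}$.*
3. *For every $n\ge2$, there is an exact and strictly unbiased p-value.*

The theorem excludes three familiar hypotheses, for different reasons. For an unbounded conditional mean, $\mathcal C$ is not closed (cf. Bahadur and Savage, 1956). For conditional independence, $\mathcal C$ is not convex. For the inequality $\mathbb E[Y\mid X]\le0$ with $Y\in[-1,1]$, it is not the intersection of $\mathcal D$ with a linear subspace.

## B Parameter Estimation

Muandet et al. (2020) leave the effect of estimating $\theta$ to future work. It can be handled exactly when
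$$\psi(z;\theta)=\psi^0(z)-\sum_{a=1}^r\theta_a\psi^a(z),\qquad\theta\in\mathbb R^r,\qquad\|\psi^a(z)\|_2\le1\quad(0\le a\le r).$$
This condition replaces (A2). It covers linear regression, linear instrumental variable regression and simultaneous equations with bounded variables. Let $H_0^*$ state that $\mu_\theta=0$ for some $\theta$. Write $\xi^a=\psi^a(Z)k(X,\cdot)$ and $\mu^a=\mathbb E\xi^a$, and let $\widehat\mu_\theta$ be the sample mean of $\xi_\theta$.

We eliminate $\theta$ by passing to the exterior power $\Lambda^{r+1}\mathcal H$, whose inner product is
$$\langle a_0\wedge\dots\wedge a_r,\ b_0\wedge\dots\wedge b_r\rangle=\det(\langle a_i,b_j\rangle).$$
Form $n'=\lfloor n/L\rfloor\ge2$ disjoint groups of $L\ge r+1$ observations. Let $\zeta_t$ be the average of $\xi^0_{j_0}\wedge\dots\wedge\xi^r_{j_r}$ over ordered tuples of distinct indices in group $t$. Let $p$ be the p-value $p_1$ computed from $\zeta_1,\dots,\zeta_{n'}$.

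**Theorem B.1.** *Assume (A1) and (A3). The p-value $p$ is exact and unbiased for $H_0^*$. Suppose in addition that $\mu^1,\dots,\mu^r$ are linearly independent, and let $\Pi$ project onto their orthogonal complement. Then $P(p\le\alpha)>\alpha$ for all $\alpha\in(0,1)$ whenever $H_0^*$ fails. If moreover $L,B\to\infty$, $\sqrt L=o(\Omega)$ and $m^4\Omega^3=o(\sqrt{n'})$, the following hold.*

1. *If $H_0^*$ fails, then $p\to0$ in probability.*
2. *If $\mu_{\theta_0}=0$ and $P(\Pi\xi_{\theta_0}\ne0)>0$, then*
$$p=\overline G\big(\sqrt n\min_\theta\|\widehat\mu_\theta\|\big)+o_P(1).$$
*Here $\overline G$ is the survival function of the norm of a centered Gaussian with the covariance of $\Pi\xi_{\theta_0}$.*

The test is thus asymptotically equivalent to the minimized-criterion test of Li et al. (2026), and its size is exact however weak the instruments are.

## C Simulating the Decision

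Suppose that $\delta_1<1$, since the other case is immediate. Put $\tau=m\Omega/\sqrt n$. M. Riesz's interpolation formula for bounded functions of type $\tau$ (Boas, 1954, Ch. 11) gives $D_j=\int e^{tD_j}\,d\varrho(t)$. Here $\varrho$ has mass $4\tau(-1)^\ell/\{\pi(2\ell+1)\}^2$ at $(2\ell+1)\pi/(2\tau)$ for $\ell\in\mathbb Z$, so its total variation is $\tau$.

Hence $A_j=e^{D_j}-\sum_{\ell\ge3}D_j^\ell/\ell!$ is a signed mixture of the translations $e^{tD_j}$, with total weight at most $1+\tau^3$. Sample $t_1,\dots,t_n$ from this mixture, keeping track of signs and weights. Then run the smoothed bootstrap on $t_1\xi_1,\dots,t_n\xi_n$ with the $\epsilon_{jb}$ held fixed. This gives an unbiased estimate of $\varphi=\int_0^\alpha g_1$ with values in $[-2,2]$, and so a coin with success probability $(\varphi+2)/4$.

Complementing and doubling this coin, twice over, gives a $\varphi$-coin. A coin with $2\pi_*\le1-\varepsilon$, where $\pi_*$ is its success probability, can be doubled with $O(1/\varepsilon)$ expected flips (Huber, 2016). Since $g_1\ge\delta_1/4$, we have $\delta_1\alpha/4\le\varphi\le1-\delta_1(1-\alpha)/4$. For fixed $\alpha$, the expected cost is therefore $O(\delta_1^{-2})=O(n)$ bootstrap runs.

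## D Proofs

We repeatedly use the following bound, obtained by expanding the product. If $\|V_j\|\le1$ and $\|V_j'-V_j\|\le\varepsilon$ for $j\le n$, then
$$\Big\|\prod_jV_j'-\prod_jV_j\Big\|\le e^{n\varepsilon}-1.\tag{1}$$
If $\|e^{t\Lambda}\|\le1$ for all $t\ge0$, Taylor's formula with integral remainder gives
$$\Big\|e^\Lambda-\sum_{i<\ell}\Lambda^i/i!\Big\|\le\|\Lambda\|^\ell/\ell!.\tag{2}$$
The map $w\mapsto D_w$ is bounded and linear on a separable space. Expectations of operators are therefore Bochner integrals, and they factor over independent terms.

### D.1 Proof of Lemma 3.1

*Norms.* Let $g$ be bounded and measurable on $[0,\infty)^m$, and put $F(s)=\mathbb E[g(J_0,\dots,J_B)\mid S=s]$. We claim that $\|F\|\le\sup|g|$.

For $\rho\in\mathbb C^m$, define
$$\tilde g(\rho)=\int_{\mathbb R^m}g(|y_0|,\dots,|y_B|)\prod_b\Omega\,\kappa(\Omega(y_b-\rho_b))\,dy.$$
This function is entire and even in each coordinate. Since $\kappa$ has exponential type one, Theorem 2.1 gives
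$$|\tilde g(\rho)|\le\sup|g|\,\exp\Big(\Omega\sum_b|\operatorname{Im}\rho_b|\Big).$$
By evenness, $\tilde g$ is an entire function of $(\rho_0^2,\dots,\rho_B^2)$. Hence $F(s)=\tilde g(\|s_0\|,\dots,\|s_B\|)$ is smooth.

The function $t\mapsto F(s+\sum_it_iw_i)$ extends to $t\in\mathbb C^\ell$ if we assign to a block $x+iy$ the value $\rho^2=\|x\|^2-\|y\|^2+2i\langle x,y\rangle$. Cauchy–Schwarz gives $|\rho^2|\le\|x\|^2+\|y\|^2$, so
$$2(\operatorname{Im}\rho)^2=|\rho^2|-\operatorname{Re}\rho^2\le2\|y\|^2.$$
The extension is thus bounded by $\sup|g|\exp(\Omega\sum_i|\operatorname{Im}t_i|\,|w_i|)$. Bernstein's inequality, applied in $t_1,\dots,t_\ell$ in turn, proves the claim.

For $f_u$, take $g=m\mathbf 1\{R=\lfloor mu\rfloor\}$. For $F_\alpha$, take $g=\chi-\alpha$ with $\chi=\min\{1,(m\alpha-R)_+\}$. We have $0\le\chi\le m\alpha$ and $0\le1-\chi\le m(1-\alpha)$. Hence $|g|\le m\min\{\alpha,1-\alpha\}\le2m\alpha(1-\alpha)$.

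*Monotonicity.* For $t>0$, $\kappa'(t)$ has the sign of $3\sin t-t(2+\cos t)$. This is nonpositive, because $t-3\sin t/(2+\cos t)$ vanishes at zero and has derivative $(1-\cos t)^2/(2+\cos t)^2$. So $\kappa$ is symmetric and unimodal, and $J_0$ increases stochastically with $\|s_0\|$. Finally, $\chi$ is nondecreasing in $J_0$.

*Permutations.* The $N_b$ are i.i.d., and the $J_b$ are almost surely distinct. Each rank is therefore taken by exactly one of the $m$ blocks, which gives the last assertion. ∎

We record two consequences.

- **(P)** If a bounded operator $\Lambda$ on $\mathcal B$ commutes with permutations of the blocks, then $\Lambda f_u(0)=\Lambda1(0)$ and $\Lambda F_\alpha(0)=0$.
- **(E)** The functions $f_u$ and $F_\alpha$ are even, and each $D_w$ exchanges even and odd functions. Hence all their derivatives of odd order vanish at $0$.

### D.2 Proof of Theorem 3.1

Put $\tau=m\Omega/\sqrt n$, so that $\|D_j\|\le\tau$ and $\eta=n\tau^3$.

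**Part 1.** Let $\mathcal R_j=e^{D_j}-A_j$. By (2), $\|\mathcal R_j\|\le\tau^3/6$ and $\|\mathcal R_j-D_j^3/6\|\le\tau^4/24$. By (1), $\|\mathcal L_1-e^{D_S}\|\le e^{\eta/6}-1\le\eta$.

For $\mathcal L_2$, expand $e^{D_S}=\prod_j(A_j+\mathcal R_j)$ and use $\|A_j\|\le1+\tau^3/6$. The terms with at least two factors $\mathcal R_j$ have total norm at most
$$\binom n2(\tau^3/6)^2(1+\tau^3/3)^n\le e^{1/3}\eta^2/72.$$
In the terms with one such factor, replacing $\mathcal R_j$ by $D_j^3/6$ costs at most $e^{1/6}n\tau^4/24\le e^{1/6}\eta^2/96$. The two errors sum to less than $\eta^2$.

**Part 2.** Let $he_b$ denote the vector with $h$ in block $b$ and zero elsewhere. Put
$$D=D_{\mu e_0},\qquad\Delta=\sum_{b=0}^B\mathbb ED_{\xi e_b}^2.$$
We have $\mathbb E\epsilon_{jb}\epsilon_{jb'}=\mathbf 1\{b=b'\}$, including when $b=0$. Therefore
$$\mathbb EA_j=I+D/\sqrt n+\Delta/(2n).$$
The operator $\Delta$ commutes with permutations of the blocks, and $D=0$ under $H_0$. So (P) gives $\mathbb E\mathcal L_1f_u(0)=1$. Under $H_0$, the operator $\mathbb E(\mathcal L_2-\mathcal L_1)$ contains only derivatives of odd order, so it contributes zero by (E).

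**Part 3.** Write $F=F_\alpha$ and $C=\mathbb E\,\xi\otimes\xi$. Let $G=(G_0,\dots,G_B)$ have independent $N(0,C)$ blocks. The mean of a bounded quadratic form depends only on the second moment operator, so $\mathbb ED_G^2=\Delta$.

By (2), $\mathbb Ee^{\sqrt{t/N}D_G}=I+t\Delta/(2N)+O(N^{-3/2})$. Taking $N$th powers and letting $N\to\infty$ gives $e^{t\Delta/2}=\mathbb Ee^{\sqrt tD_G}$. This operator has norm at most one for $t\ge0$.

Define
$$\Lambda_t=tD/\sqrt n+\Delta/(2n),\qquad a(t)=(I+\Lambda_t)^nF(0),$$
$$b(t)=e^{n\Lambda_t}F(0)=\mathbb EF(t\sqrt n\mu+G_0,G_1,\dots,G_B).$$
We need a lower bound on $a(1)=\mathbb E\mathcal L_1F(0)$. By (P) and (E), both $a$ and $b$ vanish at zero together with their first derivatives. Theorem 2.2 and Lemma 3.1 give $b(1)\ge0$.

*Case $n\mathbb M^2\le1$.* For $|t|\le1$,
$$\|\Lambda_t\|\le(\Omega+m\Omega^2/2)/n\le x:=m\Omega^2/n,$$
and $nx^2\le\eta^2\le1$. By (1) and (2),
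$$\|(I+\Lambda_t)^{n-2}-e^{(n-2)\Lambda_t}\|\le nx^2,\qquad\|I-e^{2\Lambda_t}\|\le2x.$$
Differentiating twice,
$$a''(t)-b''(t)=D^2\{(n-1)(I+\Lambda_t)^{n-2}-ne^{n\Lambda_t}\}F(0).$$
The operator in braces has norm at most $n^2x^2+1+2nx=(1+m\Omega^2)^2$, and $\|D\|\le\Omega\mathbb M$. Integrating twice gives
$$|a(1)-b(1)|\le\tfrac12\Omega^2(1+m\Omega^2)^2\,\mathbb M^2\|F\|\le(m\Omega)^6\,\mathbb M^2\|F\|=\eta^2\,n\mathbb M^2\|F\|.$$
Since $b(1)\ge0$ and $\eta\le1$, this suffices.

*Case $n\mathbb M^2>1$.* Let $G'\sim N(0,C-\mu\otimes\mu)$ be independent of $G$, and put
$$\tilde v=n^{-1/2}(\mu+G',G_1,\dots,G_B).$$
This vector has the same first and second moments as $v_j$. Every Gaussian vector $V$, centered or not, satisfies $\mathbb E\|V\|^4\le3(\mathbb E\|V\|^2)^2$. Hence (2) gives
$$\|\mathbb Ee^{D_{\tilde v}}-(I+\Lambda_1)\|\le3^{3/4}\tau^3/6\le0.38\,\tau^3.$$
Let $w(t)=\mathbb EF(t\mu+G',G_1,\dots,G_B)$. By (1),
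$$a(1)\ge w(\sqrt n)-(e^{0.38\eta}-1)\|F\|\ge w(\sqrt n)-\eta\|F\|/2.$$
By Theorem 2.2, $w$ is nondecreasing in $|t|$. For an independent standard normal $W$, the vector $W\mu+G'$ has the law of $G_0$. Therefore
$$0=b(0)=\mathbb Ew(W)\le w(\sqrt n)+2\|F\|P(|W|>\sqrt n)\le w(\sqrt n)+2\|F\|/n.$$
Since $2/n\le\eta/2$, we conclude that $a(1)\ge-\eta\|F\|$. ∎

### D.3 Proof of Lemma 3.2

We have $\|\Sigma\|\le2\sqrt l+1\le3\sqrt l$, so $|T|\le1$. Let $K\le l$ be the number of terms in $\Sigma$. Optional stopping gives $\mathbb E\Sigma=\mu\,\mathbb EK$ and $\mathbb E\|\Sigma-K\mu\|^2\le l$. Hence $\mathbb ET=(\mathbb M\,\mathbb EK)^2/(9l)$, which vanishes under $H_0$.

If $P(K=l)\ge1/4$, then $\mathbb M\,\mathbb EK\ge l\mathbb M/4$. Otherwise
$$\tfrac32\sqrt l\le\mathbb E\|\Sigma\|\le\mathbb M\,\mathbb EK+\sqrt l,$$
so $\mathbb M\,\mathbb EK\ge\sqrt l/2$. Thus $\mathbb ET\ge\min\{l\mathbb M^2/144,\,1/36\}$, and $l\ge n/3$ finishes the proof. ∎

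### D.4 Proof of Theorem 4.1

If $\delta_i=1$, the assertions about $p_i$ are trivial or follow directly from Lemma 3.2. Suppose that $\delta_i<1$, so that $\eta\le1$.

Since $\int f_u\,du=1$ and $\mathcal L_i1=1$, the function $g_i$ integrates to one. Theorem 3.1 and Lemma 3.1 give
$$|\mathcal L_if_u(0)-f_u(S)|\le m\eta^i.\tag{3}$$
Hence $g_2\ge\delta_2-m\eta^2=0$ and $g_1\ge\delta_1/2-m\eta\ge\delta_1/4$.

Under $H_0$, Theorem 3.1 and Lemma 3.2 give $\mathbb Eg_i(u)=1$ for every $u$. This is part 1.

For part 2,
$$\begin{aligned}P(p_1\le\alpha)-\alpha&=(1-\delta_1)\,\mathbb E\mathcal L_1F_\alpha(0)+\tfrac12\delta_1\alpha(1-\alpha)\,\mathbb ET\\&\ge\alpha(1-\alpha)\min\{1,n\mathbb M^2\}\,(\delta_1/864-2m\eta).\end{aligned}$$
The last factor equals $\delta_1(1/864-1/1000)$, which exceeds $10^{-4}\delta_1$.

For part 3, condition on the sample and the signs. By (3), the laws of $p_i$ and $p_0$ are within total variation distance $\delta_i+m\eta^i/2\le2\delta_i$. A maximal coupling completes the proof. ∎

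### D.5 Proof of Theorem 4.2

Here $\mathcal H=\mathbb R$. Take $\alpha=1/m$ and $F=F_\alpha$. Let $P_0$ be the centered law on $\{-\sigma^2,1\}$, with $\sigma\in(0,1)$ chosen below. Its variance is $\sigma^2$ and its third moment is $\gamma=\sigma^2(1-\sigma^2)\ne0$. Define
$$\nabla^2=\sum_{b=0}^B\partial_b^2,\qquad Q=\partial_0(3\nabla^2-2\partial_0^2),\qquad\Gamma=e^{\sigma^2\nabla^2/2}.$$
The first three moments of the operator $\sum_b\epsilon_{jb}\partial_b$ are $\partial_0$, $\nabla^2$ and $Q$.

*Step 1: size and slope of the bootstrap test.* Put $E_+=\mathbb E\cosh D_1$ and $E_-=\mathbb E\sinh D_1$. The operator $E_+$ averages the translations by $\pm v_1$, whose blocks are exchangeable. So $\|E_+\|\le1$, and $E_+^nF(0)=0$ by (P). In operator norm, for fixed $\ell$,
$$E_+^{n-\ell}=\Gamma+O(n^{-1}),\qquad E_-=\frac{\gamma Q}{6n^{3/2}}+O(n^{-5/2}).$$
Expand $(E_++E_-)^nF(0)$ binomially. The odd powers of $E_-$ contribute zero by (E). Hence
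$$P_0(p_0\le\alpha)-\alpha=\frac{\gamma^2}{72n}\,Q^2\Gamma F(0)+O(n^{-2}).\tag{4}$$

Next, $\mathbb E[F(S)S_0]=\sqrt n\,\mathbb E[\psi_1e^{D_1}](E_++E_-)^{n-1}F(0)$, where
$$\mathbb E[\psi_1e^{D_1}]=\frac{\sigma^2\partial_0}{\sqrt n}+\frac{\gamma\nabla^2}{2n}+O(n^{-3/2}),\qquad(E_++E_-)^{n-1}=\Gamma+\frac{\gamma Q\Gamma}{6\sqrt n}+O(n^{-1}).$$
By (E) and (P), $\partial_0\Gamma F(0)=\nabla^2\Gamma F(0)=0$. Therefore
$$\mathbb E[F(S)S_0]=\frac{\gamma\sigma^2}{6\sqrt n}\,\partial_0Q\Gamma F(0)+O(n^{-1}).\tag{5}$$

*Step 2: the leading coefficients are nonzero.* The quantities $Q^2\Gamma F(0)$ and $\partial_0Q\Gamma F(0)$ are entire functions of $\sigma$. It suffices to show that neither vanishes identically, for then both are nonzero at some $\sigma\in(0,1)$. We compute their rescaled limits as $\sigma\to\infty$.

Let $W$ be standard normal in $\mathbb R^m$, and put $W_*=\max_{b\ge1}|W_b|$. Gaussian integration by parts writes $\sigma^6Q^2\Gamma F(0)$ and $\sigma^4\partial_0Q\Gamma F(0)$ as expectations of $F(\sigma W)$ times fixed polynomials in $W$. Moreover, $F(\sigma W)$ converges boundedly and almost surely to $F_\infty(W)=\mathbf 1\{|W_0|>W_*\}-\alpha$.

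Let $H(t)=\mathbb EF_\infty(\sqrt{t_0}W_0,\dots,\sqrt{t_B}W_B)$. By the heat equation, the two limits are obtained by replacing each $\partial_b^2$ with $2\partial/\partial t_b$, acting on $H$ at $(1,\dots,1)$. The function $H$ is homogeneous of degree zero. So, on the diagonal $t_0=\dots=t_B=t$ and for $j\ge1$,
$$(2\partial/\partial t_0)^jH=c_jt^{-j},\qquad c_j=2\,\mathbb E[\mathrm{He}_{2j-1}(W_*)\phi(W_*)].$$
Here $\phi$ is the standard normal density, and the Hermite polynomials are $\mathrm{He}_1=y$, $\mathrm{He}_3=y^3-3y$ and $\mathrm{He}_5=y^5-10y^3+15y$. Along the diagonal, $\nabla^2$ acts as $2\,d/dt$.

Since $\partial_0Q=3\nabla^2\partial_0^2-2\partial_0^4$ and $Q^2=9\nabla^4\partial_0^2-12\nabla^2\partial_0^4+4\partial_0^6$, we obtain
$$\sigma^4\partial_0Q\Gamma F(0)\to-6c_1-2c_2=-4\,\mathbb E[W_*^3\phi(W_*)]<0,$$
$$\sigma^6Q^2\Gamma F(0)\to72c_1+48c_2+4c_3=8\,\mathbb E[(W_*^5+2W_*^3-3W_*)\phi(W_*)].$$
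The polynomial $y^5+2y^3-3y$ is negative on $(0,1)$ and positive on $(1,\infty)$. The density of $W_*$ is $\phi$ times a positive nondecreasing function. The second limit is therefore at least a positive multiple of
$$\int_0^\infty(y^5+2y^3-3y)e^{-y^2}\,dy=\tfrac12.$$
Fix $\sigma\in(0,1)$ at which both coefficients are nonzero.

*Step 3: conclusion.* If $p$ is exact, then $P_0(p\ne p_0)\ge|P_0(p_0\le\alpha)-\alpha|$. Part 1 follows from (4).

Suppose that $p$ is unbiased. For $n\ge4$ and $|t|\le1$, let $dP_t=(1+t\psi/\sqrt n)\,dP_0$. The polynomial $t\mapsto P_t(p\le\alpha)$ is minimal at zero, so its derivative $\mathbb E_0[\mathbf 1\{p\le\alpha\}S_0]$ vanishes. By (5), there is $c'>0$ such that, for large $n$,
$$\mathbb E_0[\mathbf 1\{p\ne p_0\}|S_0|]\ge|\mathbb E_0[F(S)S_0]|\ge c'/\sqrt n.$$
The likelihood ratios of the sample under $P_{\pm1}$ are at least $e^{\pm S_0-1}$, because $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Also $|S_0|\le e^{S_0}+e^{-S_0}$. The left side above is thus at most $e\{P_1(p\ne p_0)+P_{-1}(p\ne p_0)\}$, which proves part 2. ∎

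### D.6 Proof of Theorem 4.3

**Lemma D.1.** *Let $B\to\infty$, and let $a_n>0$ satisfy $a_n=o(\Omega)$.*

1. *If $a_n(\|S_0\|,\|S_1\|,\|S_2\|)$ converges in law to three i.i.d. variables with continuous survival function $\overline G$, then $p_0=\overline G(a_n\|S_0\|)+o_P(1)$.*
2. *If $\|S_0\|\to\infty$ in probability, then $p_0\to0$ in probability.*

*Proof.* For part 1, note that $a_n(J_b-\|S_b\|)\to0$ in probability for $b=0,1,2$. Put $I_b=\mathbf 1\{J_b>J_0\}-\overline G(a_nJ_0)$. By exchangeability,
$$\mathbb E\Big(\frac1B\sum_{b\ge1}I_b\Big)^2\le\frac1B+|\mathbb EI_1I_2|.$$
The last term tends to zero by the assumed joint convergence. Since $|p_0-R/B|\le1/B$, part 1 follows. For part 2, the bound $\mathbb E\|S_1\|^2\le1$ gives $\mathbb ER/B=P(J_1>J_0)\to0$. ∎

The tuning condition gives $\delta_1,\delta_2\to0$. By Theorem 4.1, it is enough to treat $p_0$. Under a fixed alternative, $\|S_0\|\ge\sqrt n\,\mathbb M-O_P(1)$, so Lemma D.1 proves part 2.

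Under $H_0$, the central limit theorem in Hilbert space shows that $(S_0,S_1,S_2)$ converges to three independent $N(0,C)$ vectors. Since $C\ne0$, the survival function $\overline G$ of their norm is continuous and strictly decreasing on $[0,\infty)$. Lemma D.1 gives $p_0=\overline G(\|S_0\|)+o_P(1)$.

On the other hand, $n\widehat{\mathbb M}_n^2=\|S_0\|^2-\mathbb E\|\xi\|^2+o_P(1)$. For a bounded degenerate kernel, the bootstrap critical value converges in probability to the $1-\alpha$ quantile of the limit law (Arcones and Giné, 1992; Hušková and Janssen, 1993). Both tests therefore agree with $\{\overline G(\|S_0\|)\le\alpha\}$ with probability tending to one. Contiguity carries this over to the alternatives. ∎

### D.7 Proof of Theorem A.1

Statement 2 implies statement 3 by Theorem 4.1 with a Gaussian kernel, and 3 clearly implies 1.

Assume 1, and let $\varphi$ be the test function. Any null becomes an alternative when $\pi_x$ is replaced on $[0,\varepsilon]$ by a density outside $\mathcal C$. This changes the rejection probability by at most $n\varepsilon$. Hence every null has rejection probability exactly $\alpha$.

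Define a continuous polynomial on $L^1(\nu)$ by
$$\beta(\pi)=\int\varphi(x_1,y_1,\dots,x_n,y_n)\prod_j\pi(y_j)\,d\nu(y_j)\,dx_j.$$
Take $\pi^1,\dots,\pi^\ell\in\mathcal C$ and a probability vector $\lambda$. Let $\iota$ be a step function of period one that equals $i$ on a fraction $\lambda_i$ of each period. For every $N$, the choice $\pi_x=\pi^{\iota(Nx)}$ is a null.

As $N\to\infty$, the function $\prod_j\mathbf 1\{\iota(Nx_j)=i_j\}$ converges to $\prod_j\lambda_{i_j}$ in the weak-* topology of $L^\infty([0,1]^n)$, as one checks on rectangles. The rejection probabilities of these nulls therefore converge to $\beta(\sum_i\lambda_i\pi^i)$, which must equal $\alpha$.

A polynomial that is constant on a simplex is constant on its affine hull. By continuity, $\beta=\alpha$ on the closed affine hull of $\mathcal C$. Let $V$ be the closed linear span of $\mathcal C$. Every density in $V$ is a limit of linear combinations whose coefficient sums tend to one, so it lies in that hull. By statement 1, it belongs to $\mathcal C$. Thus $\mathcal C=V\cap\mathcal D$.

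The space $L^1(\nu)$ is separable. By the Hahn–Banach theorem, $V$ is the common kernel of countably many functionals $\pi\mapsto\int\psi_i\pi\,d\nu$ with $\psi_i$ bounded. Scaling so that $|\psi_i|\le2^{-i}$ gives statement 2. ∎

### D.8 Proof of Theorem B.1

The $\zeta_t$ are i.i.d., and $\|\zeta_t\|\le1$ by Hadamard's inequality. Their mean is $\mu^0\wedge\omega$, where $\omega=\mu^1\wedge\dots\wedge\mu^r$. This mean vanishes under $H_0^*$, and if $\omega\ne0$ it vanishes only then. The finite-sample assertions follow from Theorem 4.1, applied in $\Lambda^{r+1}\mathcal H$. Part 1 follows from Lemma D.1 as before.

For part 2, substitute $\mu^0=\sum_a\theta_{0a}\mu^a$ in the linear term of the Hoeffding decomposition of $\zeta_t$. By antisymmetry, the term in which $\xi^a$ replaces $\mu^a$ equals $-\theta_{0a}\,\xi^a\wedge\omega$ for $a\ge1$. Hence
$$\zeta_t=\frac1L\sum_{j\in\text{group }t}\xi_{\theta_0,j}\wedge\omega+\tilde\zeta_t,\qquad\mathbb E\tilde\zeta_t=0,\qquad\mathbb E\|\tilde\zeta_t\|^2=O(L^{-2}).$$
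For every $h\in\mathcal H$, we have $\|h\wedge\omega\|=\|\omega\|\,\|\Pi h\|$. Put $a_n=\sqrt L/\|\omega\|$, and let $t(j)$ be the group of observation $j$. Then, for $b=0,1,2$,
$$a_n\|S_b\|=\Big\|(n'L)^{-1/2}\sum_{j\le n'L}\epsilon_{t(j)b}\,\Pi\xi_{\theta_0,j}\Big\|+O_P(L^{-1/2}).$$

Condition on the signs, and sort the observations by the four values of $(\epsilon_{t(j)1},\epsilon_{t(j)2})$. Each class contains a fraction of the observations tending to $1/4$, so the four class sums converge to i.i.d. Gaussian vectors. The three sums above are orthogonal combinations of the class sums. They therefore converge to independent Gaussians with the covariance of $\Pi\xi_{\theta_0}$. Since $n'L/n\to1$, Lemma D.1 and Theorem 4.1 give
$$p=\overline G(\sqrt n\,\|\Pi\widehat\mu_{\theta_0}\|)+o_P(1).$$

Finally, $\min_\theta\|\widehat\mu_\theta\|=\|\widehat\Pi\widehat\mu_{\theta_0}\|$, where $\widehat\Pi$ projects onto the orthogonal complement of the sample means of $\xi^1,\dots,\xi^r$. Linear independence gives $\|\widehat\Pi-\Pi\|\to0$ in probability, and $\sqrt n\,\widehat\mu_{\theta_0}=O_P(1)$. This proves part 2. ∎
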